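# Interpreting the Budget of Gaussian Queries in Terms of Advantage in Guessing Many Independent Attributes: Tight Bounds for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy of Gaussian queries is summarized by one number $\mu$, whether the queries are asked at once or adaptively. We show that this number does not determine the advantage of an attacker whose goal involves many attributes. For $n$ independent uniform bits, fixed $\mu$, and $k$ adaptive rounds of arbitrary queries of bounded $\ell_2$-sensitivity, the worst-case probability of guessing all bits is
$$\exp\big(-\Theta(\min(2^k,\ln n)^2\cdot n^{1/2^k})\big).$$
The upper bound extends to all independent attributes, guessed exactly or within some precision, if no single guess has prior probability above $1/2$. As a consequence, for an OR of AND-events, one additional round can raise the advantage from $o(1)$ to $1-o(1)$. We assume that the budget of each round is fixed in advance. The queries attaining the bounds are constructed for this purpose and are not sums over records.

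## 1 Introduction

A parameter of differential privacy (DP) is useful to a data owner once it has been translated into the chance that something specific is disclosed. Laud and Pankova [9] proposed to state the disclosure as a Boolean expression over guesses of independent attributes, and to derive the privacy parameter from the tolerated guessing advantage. They did this for pure DP and left generic results for approximate DP to future work. We study their question for the Gaussian mechanism.

Suppose that a secret consists of $n$ uniform bits. If every bit is released with Gaussian noise of constant variance, the secret is guessed with probability $e^{-\Theta(n)}$. An analyst could spend the same budget on one complicated query, or on several queries, each chosen after seeing the previous answers. The composition theorem gives all these releases the same guarantee. Yet the worst-case probability turns out to be $e^{-\Theta(n^{1/2})}$ for one round and $e^{-\Theta(n^{1/4})}$ for two. It reaches $e^{-\Theta(\ln^2 n)}$ after about $\log_2\ln n$ rounds, and further rounds do not change this order.

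More generally, let $\mu$ be the total budget, and let no guess of a single attribute have prior probability above $e^{-h}\le 1/2$. Put
$$N=\frac{\mu^2n}{h},\qquad \lambda=h+\min(2^k,\ln N),\qquad E_k(n)=\frac{\lambda^2}{\mu^2}\,N^{1/2^k}.\tag{1}$$
Assume that, for some constant $M\ge1$,
$$h/n\le\mu^2\le M+h/8.\tag{2}$$
We prove that $k$ rounds allow guessing all $n$ independent attributes with probability at most $e^{-cE_k(n)}$ (Theorem 1). For attributes with $e^h$ values, probability $e^{-CE_k(n)}$ is attained (Theorem 4). The constants depend only on $M$. We obtain matching bounds for an OR of disjoint AND-events and for guessing a large fraction of uniform bits.

The main difficulty lies in the upper bound. A single round may reveal $\Theta(n)$ bits and destroy the independence of the attributes, so tracking the total information does not suffice. We instead track how much of the database has to be hidden for one attribute to stay uncertain given the rest. Each round at most squares this amount, up to scaling.

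## 2 Related Work

Lee and Clifton [10] related $\epsilon$ to the attacker's posterior belief, and [9], which motivates this work, added approximate guesses and Boolean goals. For a single target, guessing bounds that cover Gaussian noise are given in [1,6,7]. For many independent targets, pure DP gives binomial tail bounds [18,19]. These papers and [13] also treat approximate DP or $f$-DP. Their bounds use only the privacy guarantee, so they cannot depend on the number of rounds. Theorem 4 shows that, for uniform bits and fixed $\mu$, no bound of that kind can go below $e^{-C\ln^2n}$. Related information bounds for independent data appear in [3,8,16].

The closest attack is due to Rogers, Roth, Smith and Thakkar [16]. They show that a short message, followed by one $(\epsilon,\delta)$-DP computation, can reveal the whole database. Their message places the database in an error-correcting code; see also De [4]. We iterate this idea. Leeman and Manurangsi [11], answering a question of Steinke [17], solve private selection with Gaussian queries by random subsampling, gap queries and a square-root recursion. Section 5 uses the same three ingredients. Their result concerns accuracy and gives no upper bound on guessing.

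Our upper bounds use standard tools: conditioning on a rare event as in Marton's method [14], Talagrand's transportation inequality [20], entropy dissipation [2], and the chain-rule averaging known from correlation rounding [15].

## 3 Guessing Advantage and Gaussian Queries

### 3.1 Definition of Guessing Advantage

The database is $X=(X_1,\dots,X_n)$. Its attributes are independent, with laws $\pi_i$ on standard Borel spaces, and $\pi$ is the product law. The distance $d(x,x')$ is the number of differing attributes. We write $\mathcal N_v$ for the centered Gaussian law with covariance $v\cdot\mathrm{Id}$, and $\Phi$ for the standard normal distribution function.

**Definition 1 (Gaussian mechanism with $k$ rounds).** Fix $\mu_1,\dots,\mu_k$ with $\sum_j\mu_j^2\le\mu^2$. The output is $Y=(Y_0,\dots,Y_k)$, where $Y_0$ is public randomness and
$$Y_j=q_j(X;Y_{<j})+Z_j .$$
Here $Z_j\sim\mathcal N_1$, and $X,Y_0,Z_1,\dots,Z_k$ are independent. Each query $q_j$ is measurable, has any finite dimension, and satisfies
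$$\|q_j(x;v)-q_j(x';v)\|_2\le\mu_j\,d(x,x')\quad\text{for all }x,x',v.$$
We call $\mu$ the *budget*.

**Definition 2 (Guessing advantage).** The attacker computes guesses $a_1,\dots,a_n$ from $Y$, with its coins included in $Y_0$. A guess $a_i$ is *correct* for $x$ if $x_i\in B_i(a_i)$, the ball of a prescribed radius around $a_i$ in a metric on that attribute. A *goal* is a Boolean expression in the correctness of the guesses for $X$. The *advantage* is the probability of reaching the goal, minus the best such probability without observing $Y$.

Probabilities are averaged over the outputs, as in the treatment of approximate DP in [9, App. B]. Throughout, $\pi_i(B_i(a))\le\kappa=e^{-h}\le1/2$ for all $i$ and $a$.

### 3.2 From a Successful Guess to a Small Leak

Suppose that the attacker reaches the goal with probability $e^{-L}>0$. We want a lower bound on $L$. Let us condition on success. The conditioned law has Kullback–Leibler divergence $L$ from the original one. By the chain rule, under the conditioned law,
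$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Y_0)\,\|\,\pi\big)\le L,\qquad \mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_j\mid X,Y_{<j})\,\|\,\mathcal N_1\big)\le L.\tag{3}$$

The noise is now no longer Gaussian. Nevertheless, each answer splits into an exactly Gaussian answer on a nearby database and a remainder that carries little information.

We use Talagrand's inequality [20]: every law $P$ on a Euclidean space has a coupling with $\mathcal N_v$ of mean squared distance at most $2v\,\mathrm{KL}(P\|\mathcal N_v)$. In particular, the squared norm of the mean of $P$ obeys the same bound. The coupling can be chosen measurably in $P$ [21, Cor. 5.22].

**Lemma 1.** Work under the conditioned law. Let $V=Y_{<j}$ and $0<\theta<1$. Let $X'$ be a database computed from $X$ and from randomness $R$ independent of $(X,Y)$. Using further randomness, one can write $Y_j=Y^\circ+W$ so that:

1. $Y^\circ=q_j(X';V)+Z^\circ$, where $Z^\circ\sim\mathcal N_{1-\theta}$ is independent of $(X,R,V)$;
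2. $I(W;X,R,V,Y^\circ)\le\big(2\mu_j^2\,\mathbb E\,d(X,X')^2+4L\big)/\theta$;
3. $R$ is independent of $(X,Y,Z^\circ)$.

*Proof.* A standard Gaussian vector is the sum of independent parts with laws $\mathcal N_{1-\theta}$ and $\mathcal N_\theta$. Apply the conditional law of these parts given their sum to $Z_j$, obtaining $Z_j=Z'+Z''$. Put
$$K'=\mathrm{KL}\big(\mathrm{law}(Z'\mid X,V)\|\mathcal N_{1-\theta}\big),\qquad K''=\mathrm{KL}\big(\mathrm{law}(Z''\mid X,V,Z')\|\mathcal N_\theta\big).$$
By (3), data processing and the chain rule, $\mathbb EK'+\mathbb EK''\le L$.

Given $(X,V,Z')$, draw $Z^\circ$ with fresh randomness from Talagrand's coupling. Then items 1 and 3 hold, and $\mathbb E\|Z'-Z^\circ\|^2\le2\mathbb EK'$. We have $W=Z''+\Delta$, where
$$\Delta=q_j(X;V)-q_j(X';V)+Z'-Z^\circ,\qquad \mathbb E\|\Delta\|^2\le2\mu_j^2\,\mathbb E\,d(X,X')^2+4\mathbb EK'.$$

Condition on $F=(X,R,V,Z',Z^\circ)$. Then $\Delta$ is fixed, while $Z''$ has divergence $K''$ from $\mathcal N_\theta$ and a mean $z$ with $\|z\|^2\le2\theta K''$. Hence
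$$\mathrm{KL}\big(\mathrm{law}(W\mid F)\|\mathcal N_\theta\big)=K''+\frac{2\langle\Delta,z\rangle+\|\Delta\|^2}{2\theta}\le2K''+\frac{\|\Delta\|^2}{\theta}.$$
The expectation of the left side is at least $I(W;F)$, which proves item 2. ∎

## 4 Instantiation to Databases

### 4.1 The Univariate Case

An observation of one attribute is $\nu$-Gaussian differentially private ($\nu$-GDP) if its laws $P,P'$ at any two values of the attribute satisfy
$$P(G)\le\Phi\big(\Phi^{-1}(P'(G))+\nu\big)\quad\text{for all events }G.$$
Standard Gaussian noise added to a query of sensitivity $\nu$ is $\nu$-GDP. Post-processing preserves the property, and under adaptive composition the squared parameters add [5]. Thus a mechanism with budget $\mu$ is $\mu$-GDP in each attribute.

Compare the true attribute with an independent copy, and use concavity of the right side in $P'(G)$. This gives the known bound [6,7]
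$$\Pr[a_i\text{ is correct}]\le\Phi\big(\Phi^{-1}(\kappa)+\mu\big),\tag{4}$$
in which $k$ plays no role.

We also need group privacy. If $d(x,x')\le t$, integrating one round at a time shows that the likelihood ratio of the two outputs has second moment at most $e^{\mu^2t^2}$. So let $X,X'$ be random databases at distance at most $t$, and let $G$ be an event about $(X,X',Y)$. By Cauchy–Schwarz,
$$\Pr_{Y\text{ computed from }X}[G]^2\le e^{\mu^2t^2}\Pr_{Y\text{ computed from }X'}[G].\tag{5}$$

### 4.2 The Multivariate Case: AND-events

Let the goal be that all $n$ guesses are correct, and assume (2). Until the last paragraph of the argument we work under the conditioned law.

**Resampling the database.** Run an independent Poisson clock of rate one. At each tick, choose a uniform position $i$ and replace its value by a fresh sample from $\pi_i$. Starting from $X$, this gives databases $X^t$ with $\mathbb E\,d(X,X^t)^2\le t^2+t$.

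Let $\hat X^t$ arise from $X^t$ by one additional resampling, at an independent uniform position $\iota$. For a view $V$, define
$$D(t\mid V)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X^t\mid V)\,\|\,\pi\big),$$
$$J(t\mid V)=\mathrm{KL}\big(\mathrm{law}(\iota,X^t,\hat X^t,V)\,\|\,\mathrm{law}(\iota,\hat X^t,X^t,V)\big).$$
Thus $J$ measures how well the view tells $X^t$ from a neighbour. Neither quantity increases when $V$ is replaced by a function of $V$.

**Lemma 2.** Suppose that the resampling after time $t$ is independent of $(X^t,V)$, and that $D(t\mid V)<\infty$. For $T>t$,
$$(T-t)\,J(T\mid V)\le D(t\mid V)-D(T\mid V)\le(T-t)\,J(t\mid V).$$

*Proof.* Apply later resamplings to both members of the pair, with common fresh values outside $\iota$ and independent fresh values at $\iota$. This produces the pair at the later time, and it commutes with swapping the two members. By data processing, $J(\cdot\mid V)$ is nonincreasing on $[t,\infty)$.

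It remains to show that $D(t\mid V)-D(T\mid V)=\int_t^TJ(u\mid V)\,du$. Fix a value of $V$, and let $f_u$ be the conditional density of $X^u$ with respect to $\pi$. Let $\mathsf E_S$ integrate out the attributes in $S$. Then $f_u$ is a mixture of the finitely many functions $\mathsf E_Sf_t$, with smooth positive weights for $u>t$. Moreover, $\partial_uf_u=\frac1n\sum_i(\mathsf E_if_u-f_u)$.

On compact subintervals of $(t,\infty)$, the density $f_u$ is comparable to $g=\sum_S\mathsf E_Sf_t\ge1$, and $|\partial_uf_u|=O(g)$. As $g\ln g$ is integrable, we may differentiate under the integral:
$$-\frac{d}{du}\int f_u\ln f_u\,d\pi=\frac1n\sum_i\int(f_u-\mathsf E_if_u)\ln f_u\,d\pi=\mathbb E\ln\frac{f_u(X^u)}{f_u(\hat X^u)}.$$
The last expression is $J$ for this value of $V$. The divergence is right-continuous at $t$, by lower semicontinuity and data processing. Integrate in $u$ and average over $V$. ∎

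**One round.** Let $V=Y_{<j}$. Apply Lemma 1 with $X'=X^t$ and $\theta=1/2$, and let $H=4\mu_j^2(t^2+t)+8L$. The databases $X^t$ and $\hat X^t$ differ in at most one position, so the chain rule gives
$$J(t\mid V,Y^\circ)\le J(t\mid V)+\mu_j^2 .$$
Adding $W$ to the view increases $D(t\mid\cdot)$ by $I(X^t;W\mid V,Y^\circ)\le H$, and does not decrease $D(T\mid\cdot)$. Using both inequalities of Lemma 2,
$$\begin{aligned}(T-t)\,J(T\mid Y_{\le j})&\le(T-t)\,J(T\mid V,Y^\circ,W)\\&\le D(t\mid V,Y^\circ,W)-D(T\mid V,Y^\circ,W)\\&\le D(t\mid V,Y^\circ)-D(T\mid V,Y^\circ)+H\\&\le(T-t)\big(J(t\mid V)+\mu_j^2\big)+H.\end{aligned}$$
The independence required by Lemma 2 follows from item 3 of Lemma 1. The values of $D$ are finite by induction over the rounds: they start at most $L$, the range of $q_j(\cdot\,;V)$ has diameter at most $n\mu_j$, and $W$ adds at most $H$. We get
$$J(T\mid Y_{\le j})\le J(t\mid Y_{<j})+\mu_j^2+\frac{4\mu_j^2(t^2+t)+8L}{T-t}.\tag{6}$$

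**All rounds.** Put $\alpha=\lambda/16$ and
$$t_0=\max(1,\ \alpha/\mu^2,\ L/\alpha),\qquad t_j=2^{j+5}\mu^2t_{j-1}^2/\alpha .$$
By Lemma 2 and (3), $J(t_0\mid Y_0)\le L/t_0\le\alpha$.

Apply (6) with $t=t_{j-1}$ and $T=t_j$. Since $t\ge1$ and $\mu^2t^2\ge L$, the numerator is at most $16\mu^2t^2$. Since $t\ge\alpha/\mu^2$, the denominator is at least $2^{j+4}\mu^2t^2/\alpha$. The fraction is therefore at most $\alpha2^{-j}$. Also, the number $2^{j+7}\mu^2t_j/\alpha$ is squared at every step. Hence
$$J(t_k\mid Y)\le2\alpha+\mu^2,\qquad \mu^2t_k/\alpha\le(128\,\mu^2t_0/\alpha)^{2^k}.\tag{7}$$

**Using the success of the attacker.** Let $0<t\le n/2$, $\tau=1-e^{-t/n}$ and $\kappa_\iota=\pi_\iota(B_\iota(a_\iota))$. Let $u$ be the probability that $a_\iota$ is correct for $X^t$ and wrong for $\hat X^t$. Let $v$ be the probability of the reverse. Every guess is correct for $X$, so
$$u=\mathbb E\big[(1-\tau(1-\kappa_\iota))(1-\kappa_\iota)\big],\qquad v=\mathbb E\big[\tau(1-\kappa_\iota)\kappa_\iota\big].$$
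Thus $u-v=(1-\tau)\,\mathbb E(1-\kappa_\iota)\ge1/4$, and $u/v\ge(1-\tau)/(\tau\kappa)\ge n/(2\kappa t)$. By data processing,
$$J(t\mid Y)\ge(u-v)\ln\frac uv\ge\frac14\Big(h+\ln\frac n{2t}\Big).\tag{8}$$

Write $m=\lambda-h\le2^k$. If $t_k\le n/2$, then (7), (8) and (2) give
$$\ln\frac n{2t_k}\le8\alpha+4\mu^2-h\le m/2+4M.$$
So in every case $t_k\ge\frac n2e^{-m/2-4M}$. As $\lambda/h=1+m/h\le e^{3m/2}$, it follows that $\mu^2t_k/\alpha\ge Ne^{-2m-4M}$. Taking roots in (7),
$$128\max\big(\mu^2/\alpha,\ 1,\ \mu^2L/\alpha^2\big)\ge e^{-2-2M}N^{1/2^k}.$$
By (2), $\mu^2/\alpha\le26M$. Put $K=128\cdot26Me^{2+2M}$. If $N^{1/2^k}>K$, the maximum must be its third term, and
$$L\ge2^{-15}e^{-2-2M}E_k(n).$$

**A bound for any number of rounds.** If $N^{1/2^k}\le K$, then $E_k(n)\le K\ell^2/\mu^2$, where $\ell=h+\ln N$. It suffices to show that $L$ is at least a constant multiple of $\ell^2/\mu^2$. We return to the unconditioned law.

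Let $t=\lfloor\ell/(8\mu^2)\rfloor$, and suppose first that $t\ge32$. We have $n/t\ge8N/(1+\frac32\ln N)\ge\sqrt N$. Obtain $X'$ from $X$ by resampling a uniformly random set $S$ of $t$ positions. Let $G$ be the event that all guesses are correct for $X$ and at least $t/2$ of them are wrong for $X'$.

If $Y$ is computed from $X$, then $\Pr[G]\ge e^{-L}/2$, because $\kappa\le1/2$. If $Y$ is computed from $X'$, condition on $(X',Y)$. The set $S$ is still uniform, and the values of $X$ on $S$ are fresh. For $G$ to hold, $S$ must contain all positions that are wrong for $X'$, and all $t$ fresh values must be guessed. So in this case
$$\Pr[G]\le(t/n)^{t/2}\kappa^t\le e^{-t\ell/4}.$$
By (5), $e^{-2L}/4\le e^{-t\ell/8}$. As $t\ge32$ and $\ell\ge\ln2$, this gives $L\ge t\ell/32\ge\ell^2/(512\mu^2)$.

If $t<32$, then $\ell^2/\mu^2\le2^{16}\mu^2\le2^{16}(M+h/8)$, and it is enough to consider one attribute. For $h\ge8M$, resampling this attribute in (5) gives $e^{-2L}\le\kappa e^{\mu^2}$, so $L\ge3h/8\ge M+h/8$. For $h<8M$, we have $M+h/8\le2M$, and (4) gives $e^{-L}\le\Phi(\sqrt{2M})<1$. Both cases give the required bound.

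We have proved the following theorem.

**Theorem 1.** For every $M\ge1$ there is $c>0$ with the following property. Let $X_1,\dots,X_n$ be independent, let no single guess have prior probability above $e^{-h}\le1/2$, and let (2) hold. For every $k\ge1$, every Gaussian mechanism with $k$ rounds and budget $\mu$, and every attacker,
$$\Pr[\text{all guesses are correct}]\le\exp(-c\,E_k(n)).$$

### 4.3 The Multivariate Case: OR-events

In the model of [9], the data owner lists several sensitive sets of attributes, and the attacker wins by guessing any one of them completely. If we fix the attributes outside one such set, we are left with a Gaussian mechanism on that set, with the same budget and number of rounds. Theorem 1 and a union bound give the following.

**Theorem 2.** Consider $s$ sensitive sets of $w$ attributes each. Under the assumptions of Theorem 1, with $w$ in place of $n$ in (2), the probability of guessing at least one set completely is at most $s\exp(-c\,E_k(w))$. In particular, the advantage is at most $\delta$ if $E_k(w)\ge c^{-1}\ln(s/\delta)$.

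### 4.4 The Multivariate Case: Threshold Events

Now let the attacker be content with a fraction of the attributes. Fix $\nu>\mu$, and suppose that no $\nu$-GDP observation of a single attribute allows guessing it with probability above $p$. Let the goal be at least $(p+\eta)n$ correct guesses, where $0<\eta\le1$. We again condition on success. To keep the exact threshold $p$, we hide attributes instead of resampling them.

Let $\Pi$ be an independent uniform ordering of the positions, and let $\iota=\Pi(n)$. For $0\le t\le n-1$, put
$$U_t=(\Pi,X_{\Pi(t+1)},\dots,X_{\Pi(n-1)}).$$
Let $\theta=1-\mu^2/\nu^2$ and $\nu_j^2=\sum_{i\le j}\mu_i^2/(1-\theta)\le\nu^2$.

Call a joint law of $X_\iota$ and a view containing $\Pi$ *$j$-ideal* if, given $\Pi$, the attribute $X_\iota$ has law $\pi_\iota$ and the view is a $\nu_j$-GDP observation of it. Choose an integer $K\ge1+8(2\mu^2+4)/(\theta\eta^2)$, and put
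$$t_0=\lceil8(L+1)/\eta^2\rceil,\qquad t_j=K4^jt_{j-1}^2 .$$
We show by induction that, as long as $t_j\le n-1$, the law of $(X_\iota,U_{t_j},Y_{\le j})$ is within total variation $\eta\sum_{i=0}^j2^{-i-2}$ of a $j$-ideal law.

**Before the first round.** By symmetry of $\Pi$, the chain rule and (3),
$$\sum_{t<t_0}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_\iota\mid U_t,Y_0)\,\|\,\pi_\iota\big)\le L .$$
By Pinsker's inequality, for some $t<t_0$ the law of $(X_\iota,U_t,Y_0)$ is within $\sqrt{L/(2t_0)}\le\eta/4$ of a $0$-ideal law. The claim follows because $U_{t_0}$ is a function of $U_t$.

**Round $j$.** Let $t=t_{j-1}$ and $V=Y_{<j}$. Obtain $X'$ by putting fixed values in positions $\Pi(1),\dots,\Pi(t)$, and apply Lemma 1.

The answer $Y^\circ$ is generated from $(X_\iota,U_t,V)$ by a Gaussian query that is $(\mu_j/\sqrt{1-\theta})$-GDP in $X_\iota$. Append such an answer to both the true law and the ideal law. Their distance does not grow, and the latter becomes $j$-ideal.

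Next, given $\Pi(1),\dots,\Pi(t)$, the remaining order is uniform and independent of $(X,V,Y^\circ,W)$. Therefore, for $u\ge t$,
$$I(X_\iota;W\mid U_u,V,Y^\circ)=I\big(X_{\Pi(u+1)};W\mid\Pi,X_{\Pi(u+2)},\dots,X_{\Pi(n)},V,Y^\circ\big).$$
By the chain rule, Lemma 1 and $L\le t$, the sum of these terms over $t\le u<t_j$ is at most $(2\mu^2+4)t^2/\theta$. There are at least $(K-1)4^jt^2$ terms, so one of them is at most $\eta^24^{-j}/8$.

For this $u$, draw $W$ from its conditional law given only $(U_u,V,Y^\circ)$. By Pinsker's inequality, this changes the joint law with $X_\iota$ by at most $\eta2^{-j-2}$. The draw is a post-processing of the view, so it preserves ideal laws. Forming $Y_j=Y^\circ+W$ and passing from $U_u$ to $U_{t_j}$ completes the induction.

**After the last round.** The guess $a_\iota$ is correct with probability at least $p+\eta$ under the conditioned law, and at most $p$ under a $k$-ideal law. If $t_k\le n-1$, these laws are within $\eta/2$, which is a contradiction.

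The number $K4^{j+2}t_j$ is squared at every step, so $n\le t_k\le(16Kt_0)^{2^k}$. Hence $L+1\ge c'n^{1/2^k}$, with $c'$ depending only on $\mu,\nu,\eta$. Finally, without conditioning, the expected number of correct guesses is at most $pn$. Markov's inequality gives $L\ge\ln(1+\eta)$. Together, these bounds prove the next theorem.

**Theorem 3.** Let $\nu>\mu$ and $\eta>0$. Let the attributes be independent, and let none of them be guessable from a $\nu$-GDP observation with probability above $p$. For all $n,k\ge1$, every Gaussian mechanism with $k$ rounds and budget $\mu$, and every attacker,
$$\Pr[\text{at least }(p+\eta)n\text{ guesses are correct}]\le\exp\big(-c\,n^{1/2^k}\big),$$
where $c>0$ depends only on $\mu,\nu,\eta$.

## 5 Queries That Attain the Bounds

**Theorem 4.** Suppose that the domain of each attribute is covered by $Q\ge2$ of its balls $B_i(a)$, and take $h=\ln Q$. For each goal below there are a Gaussian mechanism with $k$ rounds and budget $\mu$, and an attacker, that reach the goal on every database with at least the stated probability.

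1. *All $n$ attributes:* $\exp(-C\,E_k(n))$, if (2) holds.
2. *At least one of $s$ disjoint sets of $w$ attributes:* $1-\exp(-s\,e^{-CE_k(w)})$, if (2) holds for $w$.
3. *At least $(1-\beta)n$ attributes, where $0<\beta<1$:* $\exp(-C'n^{1/2^k})$.

Here $C$ depends only on $M$, and $C'$ only on $Q,\mu,\beta$.

Replacing each value by the index of a ball that covers it, we may assume that $x\in[Q]^n$ and that guesses must be exact. Let $\mathrm{vol}(r)$ be the size of a Hamming ball of radius $r$.

The attacker hopes that $x$ lies near an isolated point of a sparse random code. Isolation at distance $r$ allows reading a label of about $r^2$ bits. Keeping only codewords with that label then gives isolation at distance about $r^2$.

**Lemma 3.** Let $\rho\in\{0,\dots,n\}$, $\varepsilon\ge\sigma>0$ and $\gamma\ge1$. Suppose that $\mathrm{vol}(\rho+r)\le e^{\varepsilon r}\mathrm{vol}(\rho)$ for all $r\ge0$, and let $\rho'\le\varepsilon\gamma^{2^k}/\sigma^2$. There are a Gaussian mechanism with $k$ rounds and budget $\sigma$, and a decoder, with the following property. For every $x$, with probability at least $\frac12\exp(-512\gamma\varepsilon^2/\sigma^2)$, the decoder maps every point within distance $\rho'$ of $x$ to a point within distance $\rho$ of $x$.

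*Proof.* Put
$$\sigma_j^2=2^{-j}\sigma^2,\qquad b_j=2^{j+9}\gamma^{2^j}\varepsilon^2/\sigma^2,\qquad r_j=b_j/(2\varepsilon).$$
Then $\sigma_j^2r_{j-1}^2=32b_j$ for $j\ge1$.

*The queries.* Using public randomness, put each point of $[Q]^n$ into a code $\mathcal C_0$ independently with probability $e^{-b_0}/\mathrm{vol}(\rho)$. For $j=1,\dots,k$, give every point an independent uniform $j$-th label out of $\lceil e^{b_j}\rceil$ values.

In round $j$, let $d_y(x)$ be the distance from $x$ to the points of $\mathcal C_{j-1}$ with $j$-th label $y$. If there are no such points, let $d_y(x)=n+r_k$. Define
$$\Gamma_y(x)=\tfrac12\Big(\min_{y'\ne y}d_{y'}(x)-d_y(x)\Big).$$
The query has one coordinate $\sigma_j\max(\Gamma_y(x),0)$ for each label $y$. Let $y_j$ be the label with the largest noisy coordinate, and let $\mathcal C_j$ consist of the points of $\mathcal C_0$ whose $j$-th label is $y_j$.

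*Sensitivity.* Each $\Gamma_y$ is 1-Lipschitz, and $\Gamma_y+\Gamma_{y'}\le0$ for $y\ne y'$. So at most one coordinate is nonzero. If different coordinates $y,y'$ are nonzero at $x,x'$ respectively, then
$$\Gamma_y(x)+\Gamma_{y'}(x')\le\Gamma_y(x)-\Gamma_y(x')\le d(x,x').$$
Hence the query has sensitivity at most $\sigma_j$, even in the $\ell_1$-norm.

*Success.* Fix $z$ with $d(x,z)\le\rho$, and condition on $z\in\mathcal C_0$. Call $z$ *isolated* if, for each $j=0,\dots,k$, no other codeword within distance $\rho+r_j$ of $x$ shares its $j$-th label. For $j=0$, all labels count as equal. By a union bound, isolation fails with probability at most $\sum_je^{\varepsilon r_j-b_j}=\sum_je^{-b_j/2}$.

If $z$ is isolated and $z\in\mathcal C_{j-1}$, then the coordinate of its label in round $j$ is at least $\sigma_jr_{j-1}/2$. All other coordinates are zero. A wrong label wins with probability at most
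$$e^{b_j}\exp(-\sigma_j^2r_{j-1}^2/16)=e^{-b_j}.$$
Since $b_j\ge2^{j+9}$, with conditional probability at least $1/2$ the point $z$ is isolated and lies in $\mathcal C_k$. These events are disjoint for different $z$, by isolation at $j=0$. Their total probability is therefore at least $e^{-b_0}/2$.

The decoder returns the point of $\mathcal C_k$ nearest to its input. An input within $\rho'$ of $x$ is within $\rho+\rho'$ of $z$. Its distance to any other point of $\mathcal C_k$ exceeds $\rho+r_k-\rho'\ge\rho+\rho'$. So the decoder returns $z$. ∎

*Proof of Theorem 4.* For integers $0\le r<n$, comparing consecutive spheres gives
$$\mathrm{vol}(r+1)/\mathrm{vol}(r)\le Qn/(r+1).\tag{9}$$

For item 3, use Lemma 3 with
$$\rho=\lfloor\beta n\rfloor,\quad \rho'=n,\quad \sigma=\mu,\quad \varepsilon=\max(\mu,\ln(Q/\beta)),\quad \gamma=\max(1,\mu^2n/\varepsilon)^{1/2^k}.$$

For item 1, we may assume that $\mu^2\le h$. Otherwise we use the smaller budget $\sqrt h$, which increases $E_k(n)$ by a factor of at most $\mu^2/h\le2M$.

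Let $l_*$ be the least positive integer with $Ne^{-l_*\lambda}\le1$. Put $\rho_l=\lfloor ne^{-l\lambda}\rfloor$. For $l=1,\dots,l_*$, use Lemma 3 with
$$\rho=\rho_l,\quad\rho'=\rho_{l-1},\quad\varepsilon=2l\lambda,\quad\sigma^2=\frac{\mu^2}{2l^2},\quad\gamma=\big(Ne^{-(l-1)\lambda}\big)^{1/2^k}.$$
The volume condition follows from (9), since $h+l\lambda\le2l\lambda$. The other conditions follow from $\lambda\ge h\ge\max(\mu^2,\ln2)$, the identity $Nh/\mu^2=n$, and the choice of $l_*$.

Run these mechanisms independently, concatenating their queries in each round. The total budget is at most $\mu$. Start from any point and apply the decoders in order. They all succeed with probability at least $e^{-A}$, where
$$A=\sum_{l=1}^{l_*}\Big(\ln2+2^{12}\,l^4\,e^{-(l-1)\lambda/2^k}E_k(n)\Big).$$
In every summand the second term exceeds the first. If $l_*\ge2$, then $\lambda<\ln N$, which forces $\lambda\ge2^k$. Hence $A=O(E_k(n))$.

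The final point is within $n/N$ of $x$. Guess uniformly in the ball of that radius around it. Since $\ln N\le\min(2^k,\ln N)\,N^{1/2^k}$, we have
$$\ln\mathrm{vol}(n/N)\le\frac nN\ln(eQN)=\frac h{\mu^2}(1+h+\ln N)\le3E_k(n).$$
This proves item 1.

For item 2, run this attack independently on each set. Changing one attribute affects only one of the runs, so the budget remains $\mu$. ∎

## 6 Examples

### 6.1 Discrete data

Let the attributes be uniform bits, and fix $\mu$. Theorems 1 and 4 give the following worst-case probabilities of guessing all bits, for large $n$.

| Number of rounds | Probability |
|---|---|
| $1$ | $\exp(-\Theta(\sqrt n))$ |
| $k\le\log_2\ln n$ | $\exp(-\Theta(4^k\,n^{1/2^k}))$ |
| $k\ge\log_2\ln n$ | $\exp(-\Theta(\ln^2n))$ |

A uniform bit is guessed from a $\nu$-GDP observation with probability at most $\Phi(\nu/2)$. For any fixed fraction below $\Phi(\mu/2)$, the single query $q(x)=\mu x$ allows guessing that fraction of the bits with probability tending to one. For any fixed fraction strictly between $\Phi(\mu/2)$ and $1$, Theorems 3 and 4 give worst-case probability $\exp(-\Theta(n^{1/2^k}))$, uniformly in $k$.

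### 6.2 One additional round

Fix $k$, and take $s$ disjoint sensitive sets of $w=\lceil(\ln s)^{3\cdot2^{k-1}}\rceil$ uniform bits each. Let $s\to\infty$.

With $k$ rounds and any fixed budget, $E_k(w)=\Omega((\ln s)^{3/2})$. By Theorem 2, the advantage in guessing at least one set tends to zero.

With $k+1$ rounds and the vanishing budget $\mu=(\ln s)^{-1/10}$, we have $E_{k+1}(w)=O((\ln s)^{19/20})$. By Theorem 4, the advantage can tend to one. Appendix A shows that polynomial-time queries and a polynomial-time attacker suffice for this.

### 6.3 Continuous data with approximation

Let each attribute be uniform on an interval of length $2rQ$ and be guessed with precision $r$. Then $h=\ln Q$ in both Theorem 2 and Theorem 4. Take $s$ disjoint sensitive sets of size $w$ and a tolerated advantage $\delta\le1/16$. Assume that (2) holds for $w$ and that $sQ^{-w}\le\delta$. Put $\Lambda=\ln(s/\delta)$.

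If $E_k(w)\ge\Lambda/c$, the advantage is at most $\delta$. If $E_k(w)\le\Lambda/(2C)$, then $se^{-CE_k(w)}\ge4\delta$. The attack then succeeds with probability at least $1-e^{-4\delta}\ge3\delta$, so the advantage exceeds $\delta$.

For fixed $k$ and $Q$, the largest budget that is safe for all queries therefore satisfies
$$\mu^2=\Theta\Big(\frac1\Lambda\Big(\frac w\Lambda\Big)^{1/(2^k-1)}\Big).$$
This holds for $C_1\Lambda\le w\le c_1\Lambda^{2^k}$, with constants depending on $k$ and $Q$. It is the conversion from advantage to privacy parameter sought in [9], for this goal and Gaussian noise.

## 7 Conclusion

For uniform attributes and budgets in the range (2), we have determined the worst-case probability of an AND-event under Gaussian queries, up to a constant factor in the exponent, for every number of rounds. The upper bound holds for all independent attributes with prior guessing probability at most $1/2$. Limiting the number of rounds thus gives protection that the privacy budget does not express.

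Our constants are too large for numerical calibration. The attacks do not show that sums over records, such as gradient queries, leak as much. It would be interesting to find the corresponding bounds for adaptively chosen budgets and for compositions of many pure DP mechanisms.

## Appendix A. Queries Computable in Polynomial Time

Let $x\in\{0,1\}^n$, with $n\ge2$ and $(\ln2)/n\le\mu^2\le1$. We show that polynomial-time queries and a polynomial-time attacker recover $x$ in $k$ rounds with probability at least
$$\exp\big(-O(\mu^{-2}N^{1/2^k}\ln^3n)\big).$$

Let $b=\lceil\log_2(n+1)\rceil$, and take distinct nonzero $\omega_1,\dots,\omega_n\in\mathbb F_{2^b}$. The BCH syndrome
$$\mathrm{syn}_r(x)=\Big(\sum_ix_i\omega_i^{2l-1}\Big)_{l=1,\dots,r}$$
has $rb$ bits. Distinct words with the same syndrome are at distance greater than $2r$. A word of weight at most $r$ can be recovered from its syndrome in polynomial time [12].

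Put
$$A=\lceil b^2/\mu^2\rceil,\qquad\gamma=\lceil N^{1/2^k}\rceil,\qquad r_j=\min\big(n,\,2^{j+5}A\gamma^{2^j}\big),\qquad\mu_j^2=2^{-j}\mu^2 .$$
Stop at the first $j$ with $r_j=n$. This happens after at most $\min(k,b)$ rounds.

The attacker begins by guessing $\mathrm{syn}_{r_0}(x)$ uniformly at random. In round $j$, the query looks for the unique word $z$ within distance $r_{j-1}$ of $x$ that has the current syndrome. If there is none, it returns zero. Otherwise it returns $\mathrm{syn}_{r_j}(z)$, written as a vector of signs and scaled to norm $\mu_j(r_{j-1}-d(x,z))$. For two neighbouring databases, either both query values are zero or both use the same $z$. So the sensitivity is at most $\mu_j$. The signs of the noisy answer become the new syndrome.

If the current syndrome is right, then $z=x$, and each sign is wrong with probability at most
$$\exp\Big(-\frac{\mu_j^2r_{j-1}^2}{2r_jb}\Big)\le e^{-4b}.$$
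There are at most $nb^2$ signs in total, and $nb^2e^{-4b}<1/2$. The last syndrome determines $x$. The attack therefore succeeds with probability at least $2^{-r_0b-1}$, as claimed.

In Section 6.2 the additional factor in the exponent is $O((\ln\ln s)^3)$, so the conclusion there is unchanged.
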